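# On a short proof of duality for non-negative low-rank approximation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Grussler and Rantzer showed that non-negative rank-$r$ approximation in the Frobenius norm has zero duality gap and a unique solution if the data matrix plus an optimal multiplier has distinct $r$-th and $(r+1)$-th singular values. We prove their theorem from the singular value decomposition and the Cauchy–Schwarz inequality, by comparing the optimal multiplier with one explicit competitor.**

## I. INTRODUCTION

Data matrices in imaging, statistics and control are often replaced by matrices of low rank. Truncating a singular value decomposition (SVD) gives the smallest Frobenius-norm error, but it can introduce negative entries into non-negative data. Excluding such entries leads to a non-convex problem that truncation alone does not solve (see Section III).

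Grussler and Rantzer [9, Theorem 1] obtained a lower bound for this problem from its Lagrange dual. They proved that, given a singular value gap at a dual optimum, the bound is exact and the unique solution is a truncated SVD of the data plus the optimal multiplier. The difficulty is to show that this truncation is non-negative and orthogonal to the multiplier. The earlier arguments known to us do so by first-order convex analysis, using a supporting hyperplane, a gradient or a subdifferential of a matrix norm (see Section V).

This note replaces that analysis by one triangle inequality. The gap allows a definite fraction of the truncation to be subtracted without reordering the singular values. This observation yields non-negativity, orthogonality and uniqueness (see Section IV). Related ideas are credited in Section VI, and Section VII gives two small examples. The complete proof is in the appendix and uses no result from the references.

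## II. PRELIMINARIES

Throughout, $q:=\min\{m,n\}$ and $r$ is an integer with $1\le r\le q$. For $X=(x_{ij})\in\mathbb{R}^{n\times m}$, the relation $X\ge0$ is meant entry-wise, and $X_+:=(\max\{x_{ij},0\})$. We write $\langle X,Y\rangle:=\operatorname{trace}(X^TY)$ and $\|X\|_F^2:=\langle X,X\rangle$.

Let $A=\sum_{i=1}^q\sigma_iu_iv_i^T$ be an SVD, with $\sigma_i=\sigma_i(A)$ non-increasing and $\sigma_{q+1}:=0$. Put

$$A_r:=\sum_{i=1}^r\sigma_iu_iv_i^T,\qquad \|A\|_r:=\Big(\sum_{i=1}^r\sigma_i^2\Big)^{1/2}.$$

For every choice of the SVD,

$$\langle A,A_r\rangle=\|A_r\|_F^2=\|A\|_r^2. \tag{1}$$

Two classical inequalities are needed.

*Lemma 1:* Let $A,H,X\in\mathbb{R}^{n\times m}$ with $\operatorname{rank}(X)\le r$. Then

$$\langle A,X\rangle\le\|A\|_r\|X\|_F, \tag{2}$$

$$\|A+H\|_r\le\|A\|_r+\|H\|_F. \tag{3}$$

The appendix includes the short proof, which follows Ky Fan's argument [5].

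## III. LOW-RANK APPROXIMATION

The theorem links two problems. The first has no sign constraint.

*Problem 1:* For $A\in\mathbb{R}^{n\times m}$, minimize $\|A-M\|_F$ over all $M$ with $\operatorname{rank}(M)\le r$.

By the theorem of Schmidt and Eckart–Young (cf. [4]), $A_r$ is a solution, and it is the only one if $\sigma_r(A)>\sigma_{r+1}(A)$. We do not assume this result, since the case we need comes out of the proof. The second problem is the one studied in [9].

*Problem 2:* For $N\in\mathbb{R}^{n\times m}$, minimize $\|N-M\|_F$ over all $M\ge0$ with $\operatorname{rank}(M)\le r$.

We call such matrices $M$ *feasible*. In [9] the theorem is stated for $N\ge0$, with the remark that its proofs do not use this assumption. We likewise allow any real $N$.

## IV. MAIN RESULT

The following is [9, Theorem 1], with uniqueness expressed in the quantitative form (5).

*Theorem 1:* For every $N\in\mathbb{R}^{n\times m}$,

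$$\inf_{\substack{M\ge0\\ \operatorname{rank}(M)\le r}}\|N-M\|_F^2\ \ge\ \max_{D\ge0}\Big(\|N\|_F^2-\|N+D\|_r^2\Big). \tag{4}$$

Suppose that $D^*\ge0$ attains the maximum and that $A:=N+D^*$ satisfies $\sigma_r(A)\ne\sigma_{r+1}(A)$. Then (4) is an equality, and $M^*:=A_r$ is the unique solution of both Problem 1 for $A$ and Problem 2 for $N$. Moreover, with

$$c:=1-\frac{\sigma_{r+1}(A)}{\sigma_r(A)}\in(0,1],$$

every feasible $M$ satisfies

$$\|N-M\|_F^2\ge\|N-M^*\|_F^2+c\,\|M-M^*\|_F^2. \tag{5}$$

The proof is given in the appendix. Its idea is that subtracting $cM^*$ from $A$ scales the $r$ leading singular values down until the last of them meets $\sigma_{r+1}(A)$. This lowers $\|A\|_r$ by exactly $\|cM^*\|_F$. The corresponding multiplier $D^*-cM^*$ may have negative entries, and by (3), raising them to zero costs at most $\|(cM^*-D^*)_+\|_F$. That cost is strictly smaller than the gain unless $M^*\ge0$ and $\langle D^*,M^*\rangle=0$. Since $D^*$ is optimal, both conditions hold.

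## V. OTHER PROOFS

For comparison, we recall what the existing routes to the theorem require.

### A. Separating hyperplanes

The first proof in [9] computes the dual norm of $\|\cdot\|_r$ using von Neumann's trace inequality. Minimum-norm duality then supplies a non-negative matrix that defines a separating hyperplane. A perturbation of the trailing singular values and the equality cases for the dual norm show that this matrix has rank $r$.

### B. Perturbation theory

The second proof in [9] differentiates $\|\cdot\|_r^2$ by means of analytic perturbation theory for eigenvalues and eigenvectors. It then applies the first-order conditions for a minimum over a cone.

### C. Subdifferentials

Grussler, Rantzer and Giselsson [10, Proposition 3 and Theorem 2] work with Fenchel duality and the subdifferential of $\|\cdot\|_r$ (cf. [3]). Their results also cover general convex constraints and give information when the singular values coincide. Other unitarily invariant norms are treated in [8]. We do not reprove these extensions.

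### D. Differentiating a maximum

The shortest route we know that can be assembled from standard results writes $\|\cdot\|_r$ as a maximum over a compact set. One shows that the gap makes the maximizer unique, deduces differentiability from Danskin's theorem [2], and finishes with the first-order conditions. Grover and Gupta [7, Theorem 2.4 and Remark 2.5] recently derived the subdifferential from such a maximum rule.

## VI. DISCUSSION

Every route in Section V needs (2), or an equivalent statement, for the lower bound. Beyond that, even the last route needs an analysis of equality in (2), a limiting argument for maximizers at nearby matrices (the content of Danskin's theorem), and first-order optimality conditions. The present proof needs none of these three ingredients. It uses (3), which follows from (2) in one line, and it invokes the optimality of $D^*$ once. Compactness serves only to justify writing "max" in (4).

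Several ingredients have precedents. The threshold at which shrunken leading singular values meet the trailing ones appears in [1, Eq. (4.4)] and [8, Theorem 1]. There it tells when the proximal map of a convex envelope returns a matrix of rank at most $r$. The competitor $(D^*-cM^*)_+$ is a projected gradient step, although the proof never has to identify a gradient. Inequality (8) below is a proximal normal inequality of the kind familiar from Federer [6]; see Luke [11] for the prox-regularity of rank constraints. What we have not found in earlier work is the use of this threshold and the triangle inequality to obtain feasibility and complementary slackness directly.

## VII. EXAMPLES

Let $r=2$ and

$$N=\begin{pmatrix}5&3&0\\3&9&3\\0&3&5\end{pmatrix},\quad D^*=\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix},\quad M^*=\begin{pmatrix}4&4&0\\4&8&4\\0&4&4\end{pmatrix}.$$

The matrix $A=N+D^*$ has eigenvalues $12,4,3$, with eigenvectors $(1,2,1)^T$, $(1,0,-1)^T$, $(1,-1,1)^T$, and $A_r=M^*$. Since

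$$\|N-M^*\|_F^2=7=167-160=\|N\|_F^2-\|A\|_r^2,$$

both $M^*$ and $D^*$ are optimal by (4). Here $c=1/4$, and $A-cM^*$ has singular values $9,3,3$. The supports of $M^*$ and $D^*$ are disjoint, so the cost and the gain described in Section IV are equal.

Next, let $r=1$ and $N=\operatorname{diag}(1,1-c)$ with $0<c\le1$. Then $D^*=0$ is optimal, because $\sigma_1(N+D)\ge1+d_{11}\ge 1$ for $D\ge0$. Thus $M^*=\operatorname{diag}(1,0)$. The feasible matrices $M=(1,t)^T(1,t)$ with $t>0$ give

$$\frac{\|N-M\|_F^2-\|N-M^*\|_F^2}{\|M-M^*\|_F^2}=\frac{2c+t^2}{2+t^2}\longrightarrow c\qquad(t\to0).$$

Hence the constant in (5) cannot be increased in general.

## VIII. CONCLUSION

The duality theorem of [9] follows from the SVD and elementary inequalities, without separation, differentiation or dual norms. Under the same singular value gap, the argument also bounds the distance from any feasible matrix to the optimum in terms of its excess error.

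## REFERENCES

[1] F. Andersson, M. Carlsson, and C. Olsson, "Convex envelopes for fixed rank approximation," arXiv:1608.07731, 2016.

[2] J. M. Danskin, "The theory of max-min, with applications," *SIAM Journal on Applied Mathematics*, vol. 14, pp. 641–664, 1966.

[3] X. V. Doan and S. Vavasis, "Finding the largest low-rank clusters with Ky Fan 2-$k$-norm and $\ell_1$-norm," *SIAM Journal on Optimization*, vol. 26, pp. 274–312, 2016.

[4] C. Eckart and G. Young, "The approximation of one matrix by another of lower rank," *Psychometrika*, vol. 1, pp. 211–218, 1936.

[5] K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proceedings of the National Academy of Sciences*, vol. 35, pp. 652–655, 1949.

[6] H. Federer, "Curvature measures," *Transactions of the American Mathematical Society*, vol. 93, pp. 418–491, 1959.

[7] P. Grover and K. K. Gupta, "Properties of best approximations with respect to the Ky Fan $p$-$k$ norm, and the strict spectral approximant of a matrix," arXiv:2603.07498, 2026.

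[8] C. Grussler and P. Giselsson, "Local convergence of proximal splitting methods for rank constrained problems," arXiv:1710.04248, 2017.

[9] C. Grussler and A. Rantzer, "On optimal low-rank approximation of non-negative matrices," in *54th IEEE Conference on Decision and Control*, 2015, pp. 5278–5283.

[10] C. Grussler, A. Rantzer, and P. Giselsson, "Low-rank optimization with convex constraints," *IEEE Transactions on Automatic Control*, vol. 63, 2018. Numbering as in arXiv:1606.01793.

[11] D. R. Luke, "Prox-regularity of rank constraint sets and implications for algorithms," *Journal of Mathematical Imaging and Vision*, vol. 47, pp. 231–238, 2013.

## IX. APPENDIX

### A. Proof of Lemma 1

Let $P$ be the orthogonal projection onto the range of $X$, and put $p_i:=u_i^TPu_i$. Then $0\le p_i\le1$ and $\sum_ip_i\le\operatorname{trace}(P)\le r$, so

$$\|PA\|_F^2=\sum_{i=1}^q\sigma_i^2p_i\le r\sigma_r^2+\sum_{i=1}^r(\sigma_i^2-\sigma_r^2)p_i\le\|A\|_r^2.$$

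Since $\langle A,X\rangle=\langle PA,X\rangle$, Cauchy–Schwarz gives (2). For $X:=(A+H)_r$, relations (1) and (2) give

$$\|X\|_F^2=\langle A+H,X\rangle\le\big(\|A\|_r+\|H\|_F\big)\|X\|_F,$$

which proves (3) because $\|X\|_F=\|A+H\|_r$. ■

### B. Proof of Theorem 1

*Lower bound.* If $M$ is feasible and $D\ge0$, then $\langle D,M\rangle\ge0$, so

$$\|N-M\|_F^2\ge\|N\|_F^2+\|M\|_F^2-2\langle N+D,M\rangle, \tag{6}$$

with equality when $\langle D,M\rangle=0$. By (2), $2\langle N+D,M\rangle\le\|N+D\|_r^2+\|M\|_F^2$, and (4) follows. The maximum in (4) exists because $\|\cdot\|_r$ is continuous by (3) and $\|\cdot\|_r^2\ge\|\cdot\|_F^2/q$.

*Equality.* Write $\sigma_i=\sigma_i(A)$ and let $B:=A-cM^*$. The singular values of $B$ are

$$(1-c)\sigma_1,\ \dots,\ (1-c)\sigma_r,\ \sigma_{r+1},\ \dots,\ \sigma_q.$$

This list is non-increasing because $(1-c)\sigma_r=\sigma_{r+1}$. Therefore

$$\|B\|_r=(1-c)\|M^*\|_F. \tag{7}$$

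Put $H:=(cM^*-D^*)_+$, so that $B+H=N+(D^*-cM^*)_+$. The optimality of $D^*$, followed by (3) and (7), gives

$$\|M^*\|_F=\|N+D^*\|_r\le\|B+H\|_r\le(1-c)\|M^*\|_F+\|H\|_F.$$

Thus $\|H\|_F\ge\|cM^*\|_F$. But $D^*\ge0$ implies $0\le h_{ij}\le c|m^*_{ij}|$, so $h_{ij}=c|m^*_{ij}|$ for all $i,j$. Wherever $m^*_{ij}\ne0$, this reads

$$c\,m^*_{ij}-d^*_{ij}=c\,|m^*_{ij}|,$$

which forces $m^*_{ij}>0$ and $d^*_{ij}=0$. Hence $M^*$ is feasible and $\langle D^*,M^*\rangle=0$. Equality in (6), together with (1), yields

$$\|N-M^*\|_F^2=\|N\|_F^2-\|M^*\|_F^2=\|N\|_F^2-\|N+D^*\|_r^2.$$

So (4) is an equality and $M^*$ solves Problem 2.

*Uniqueness.* Let $M$ be any matrix of rank at most $r$. By (2) and (7),

$$2\langle B,M\rangle\le(1-c)\big(\|M^*\|_F^2+\|M\|_F^2\big).$$

Substituting $B=A-cM^*$ and rearranging gives

$$\|M\|_F^2-2\langle A,M\rangle\ge-\|M^*\|_F^2+c\,\|M-M^*\|_F^2, \tag{8}$$

with equality at $M=M^*$ by (1). Since $c>0$, adding $\|A\|_F^2$ to both sides shows that $M^*$ is the only solution of Problem 1 for $A$. For feasible $M$, inserting (8) into (6) with $D=D^*$ gives (5), so $M^*$ is also the only solution of Problem 2. ■
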